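# Limits of Certified Robustness for Graph Convolution Networks under Undirected Topological Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer graph convolution network (GCN) with linear activation can be certified exactly against directed edge flips. For undirected flips under local and global budgets, the efficient certificates of Jin et al. are relaxations. In this paper, we determine how far they can be improved. Call an $n$-node input *immune* if no undirected graph on its nodes changes the prediction. Under the Exponential Time Hypothesis, no polynomial-time certificate accepts all immune inputs when the local budget is 2 and the global budget is $\omega(\log n)$, or when the local budget is 3 and the global budget tends to infinity. This holds for a fixed linear GCN with one hidden unit and attention pooling, on inputs with inverse-polynomial margin. It also holds for average pooling if the edges at some nodes cannot be attacked. Both thresholds are sharp, and local budget 1 can be certified exactly for every global budget. Our proof encodes point–line incidences in the node features and reads them through the degree normalization.

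## 1 Introduction

Graph convolution networks [GCNs, 1] are a standard model for graph classification, and their predictions can be changed by adding or removing a few edges. A certificate of robustness proves that no such attack exists within given budgets. Jin, Shi, Peruri and Zhang [2] developed certificates for one-layer GCNs with a local budget $\delta_l$ on the flips at each node and a global budget $\delta_g$ on their total number.

For directed graphs and linear activation, their dynamic program is exact and runs in polynomial time. For undirected graphs, they relax the problem by Lagrange duality or by a convex envelope. The relaxations were nearly tight in most of their experiments with linear activation, but the gap was not bounded and the undirected problem was not proved hard. One may therefore hope for a better certificate that is exact, or that at least certifies a fixed fraction of the true robust radius.

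We show that a much weaker goal is already out of reach. Call an input *immune* if its prediction stays the same when its graph is replaced by **any** undirected graph on the same nodes. Such an input has infinite robust radius. We ask only that a certificate succeed on immune inputs. Under the Exponential Time Hypothesis (ETH), this becomes impossible at the same budgets as exact certification:

| Local budget | Exact certification in polynomial time | No polynomial-time certificate accepts all immune inputs |
|---|---|---|
| $\delta_l=1$ | every $\delta_g$ | – |
| $\delta_l=2$ | $\delta_g=O(\log n)$ | $\delta_g=\omega(\log n)$ |
| $\delta_l\ge 3$ | $\delta_g=O(1)$ | $\delta_g\to\infty$ |

The algorithms apply to any efficiently computable activation and use standard tools (Section 3). Our main contribution is the last column (Section 4). It holds for a fixed linear GCN with attention pooling, which is the pooling model of [2]. It also holds for average pooling if some nodes have local budget zero, in which case immunity refers to graphs that keep the edges at those nodes.

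In these settings, under ETH, every polynomial-time method certifies only a *constant* radius on some arbitrarily large inputs whose true radius is infinite. For the two certificates of [2], we also give an unconditional example: an immune input with three nodes on which neither certifies a single flip (Section 5).

**Related Work** Lu, Tan and Benedikt [3] proved coNP-completeness of structural robustness for multi-layer ReLU graph networks. Bojchevski and Günnemann [4] proved W[1]-hardness of PageRank certification with a global budget. Both results concern the exact problem with a prescribed set of attackable edges. For ordinary ReLU networks, Weng et al. [5] showed that the $\ell_1$ radius is hard to approximate within a logarithmic factor, and Salman et al. [6] studied a barrier for layer-wise convex relaxations. Our bounds need no nonlinear activation, apply to all certificates, and separate a small radius from an infinite one.

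The closest combinatorial work is on degree sequence optimization. Its hardness proofs pair nodes that want exactly one edge with nodes that want all or none [7, 8], and we borrow this pattern. Hardness over the complete graph was recently shown when each node has an arbitrary cost function of its degree [9]. In our problem a node has only two numbers, a feature and a pooling weight. We use them to describe points and lines, in the spirit of the hardness proof for covering points by lines [10].

## 2 Preliminaries

Let $A$ be the adjacency matrix of a graph on $[n]$ without self-loops. Let $\hat A=A+I$, and let $X$ be the feature matrix. Following [2], the margin of the label $y$ over another class $c$ is

$$F(A)=\sum_{i=1}^n f_i(A_{i:}),\qquad f_i(A_{i:})=\alpha_i\,\sigma\big((\hat A_{i:}\mathbf 1)^{-1}\hat A_{i:}XW\big)(U_{:y}-U_{:c}). \tag{1}$$

Here $W$ and $U$ are weight matrices and $\sigma$ is the activation. The attention weights $\alpha_i\ge0$ sum to one, and may depend on $X$ but not on $A$. Average pooling is the case $\alpha_i=1/n$.

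Our lower bounds use two classes, the identity activation and one hidden unit. Node $i$ has features $(\pi_i,w_i)$, and we fix $W=(1,0)^\top$, $U=(1,0)$ and $\alpha_i=w_i/\sum_jw_j$. We call $\pi_i$ the *value* and $w_i\ge0$ the *weight* of node $i$. Identifying a graph $G$ with its adjacency matrix, (1) becomes

$$F(G)=\frac{\Phi(G)}{\sum_iw_i},\qquad \Phi(G):=\sum_i w_i\,m_i(G),\qquad m_i(G):=\frac{\pi_i+\sum_{j\sim i}\pi_j}{1+\deg i}. \tag{2}$$

We call $m_i$ the *mean* of node $i$. In the lower bounds, all values and weights are rationals of $O(\log n)$ bits.

### 2.1 Threat model, certificates, and immunity

Given the input graph $A^{ori}$, the threat model of [2] combines three constraints:

- $\mathcal A^1$: each row of $A$ differs from that of $A^{ori}$ in at most $\delta_l$ entries.
- $\mathcal A^2$: $A$ differs from $A^{ori}$ in at most $2\delta_g$ entries.
- $\mathcal A^3$: $A$ is symmetric.

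Superscripts are added to denote intersections, so $\mathcal A^{1+2+3}$ allows $\delta_g$ undirected flips. As in the experiments of [2], some nodes may have local budget zero. We call them *frozen*.

An input is *robust* if $F>0$ on $\mathcal A^{1+2+3}$. It is *immune* if $F>0$ on every undirected graph that agrees with $A^{ori}$ in the frozen rows. We consider two families of inputs to (2):

- $\mathcal I_{att}$: arbitrary weights, and no frozen nodes.
- $\mathcal I_{avg}$: equal weights, with frozen nodes allowed.

**Certificate.** A *certificate for* $(\delta_l,\delta_g)$ is a deterministic algorithm that accepts only robust inputs. The budgets may depend on $n$. A certificate for larger budgets is also one for smaller budgets, so our lower bounds persist when a budget is raised or dropped.

**Complexity assumptions.** ETH states that 3-SAT needs time exponential in the number of variables. We use two known consequences. Under ETH there is a constant $\beta>0$ with the following properties.

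- **(E1)** 3-SAT with $\nu$ clauses cannot be solved in time $O(2^{\beta\nu})$ [11].
- **(E2)** For every large $h$ there is a graph $H$ with $h$ vertices and maximum degree 3 for which the following problem has no $O(\nu^{\beta h/\log h})$-time algorithm. Given a $\nu$-vertex graph colored by $V(H)$, decide whether one can pick a vertex of each color so that colors adjacent in $H$ receive adjacent vertices ([12]; see [13, Theorem 1.1]).

## 3 Certifying Small Budgets by Matching and Color Coding

The flipped pairs form a graph of maximum degree $\delta_l$. This graph is a matching when $\delta_l=1$, and a union of paths and cycles when $\delta_l=2$. Both structures allow exact optimization.

**Theorem 1.** *(Proof in Appendix A.1) Consider (1) with any activation and any frozen nodes. Counting arithmetic operations and evaluations of the $f_i$, the minimum of $F$ over $\mathcal A^{1+2+3}$ can be computed in time*

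*(a) $n^{O(1)}$ if $\delta_l=1$;*

*(b) $2^{O(\delta_g)}n^{O(1)}$ if $\delta_l=2$;*

*(c) $n^{2\delta_g+O(1)}$ for every $\delta_l$.*

**The polar operator.** The proof of (a) shows that any linear function can be optimized over $\mathcal A^{1+2+3}$ in polynomial time, for all budgets. This is the polar operator that [2] describes as NP-hard and approximates within $\frac12$. The factor 2 in their Theorem 1 can therefore be removed. The obstacle to tight certification lies in the objective, as we show next.

## 4 Ruling Out Certificates by Point–Line Incidences

**Theorem 2.** *(Proof in Appendix A.3) The following hold for each of $\mathcal I_{att}$ and $\mathcal I_{avg}$.*

*(a) Let $\kappa>0$. Unless P = NP, no polynomial-time certificate for $(2,\lceil n^\kappa\rceil)$ accepts all immune inputs.*

*(b) Let $\delta_g=\omega(\log n)$. Under ETH, no polynomial-time certificate for $(2,\delta_g)$ accepts all immune inputs.*

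*(c) Under ETH there is a $\beta'>0$ such that, for every sufficiently large constant $\delta_g$, no certificate for $(3,\delta_g)$ with running time $O(n^{\beta'\delta_g/\log\delta_g})$ accepts all immune inputs. Consequently, no polynomial-time certificate for $(3,\delta_g)$ does so if $\delta_g\to\infty$.*

By (a), deciding immunity is itself coNP-hard. Thus, for attention pooling, the symmetry constraint makes certification hard with no budget at all.

Define the *robust radius* as the least number of undirected flips, avoiding frozen nodes, that makes $F\le0$. It is infinite exactly on immune inputs.

**Corollary 3.** *Assume ETH, and fix $\mathcal I_{att}$ or $\mathcal I_{avg}$. For every deterministic polynomial-time algorithm that returns a lower bound on the robust radius, there is a constant $C$ such that the algorithm returns at most $C$ on some arbitrarily large immune inputs.*

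**Overview of the reduction.** In $\mathcal I_{att}$, immunity does not depend on $A^{ori}$, so the hard problem must be stored in the features. We use one node for each point and each line of a planar configuration. To first order, joining a line to a point changes the margin in proportion to their signed vertical distance. This decides every pair except those in which the point lies on the line. Those ties are broken at second order by the degree normalization, which makes each line want all or none of its points, and each point want exactly one line. Auxiliary nodes then force an unrestricted attacker to build the background graph that this calculation needs.

### 4.1 Encoding constraints by points and lines

A *configuration of scale $M$* consists of a nonempty set $\mathcal P$ of points $p=(x_p,y_p)$ and a nonempty set $\mathcal L$ of lines $\ell:\ y=s_\ell x+c_\ell$. We require that

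$$|\mathcal P|,\ |\mathcal L|,\ |x_p|,\ |y_p|,\ |c_\ell|\le M,\qquad 1\le s_\ell\le M,$$

and that all these numbers are rationals with denominator at most $M$. We also require that every offset

$$\Delta(\ell,p):=s_\ell x_p+c_\ell-y_p$$

is either zero or at least $1/M$ in absolute value. A configuration of scale $M$ also has every larger scale.

A pair with $\Delta(\ell,p)=0$ is an *incidence*. A set $I$ of incidences is *perfect* if it contains exactly one incidence of each point, and all or none of the incidences of each line. We view subsets of $\mathcal L\times\mathcal P$ as bipartite graphs, and write $\oplus$ for symmetric difference.

A *constraint system* on a graph $H$ gives each vertex $v$ a domain $\Sigma_v$ and each edge $e=uv$ a nonempty relation $R_e\subseteq\Sigma_u\times\Sigma_v$. It is satisfiable if some choice of one element per domain obeys all relations. Its size is $N=\sum_v|\Sigma_v|+\sum_e|R_e|$.

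**Lemma 4.** *(Proof in Appendix A.2) Let $H$ have $h$ vertices, each of degree 1, 2 or 3. From a constraint system of size $N$ on $H$, one can construct in polynomial time a configuration of scale $100N^3$ and two non-perfect sets of incidences $I_2,I_3$. A perfect set exists if and only if the system is satisfiable. In that case some perfect set $I$ has both of the following properties:*

- *$I\oplus I_2$ has maximum degree at most 2 and at most $9N$ pairs.*
- *$I\oplus I_3$ has maximum degree at most 3 and at most $23h$ pairs.*

The rest of this section transfers configurations to GCNs.

**Proposition 5.** *There is an absolute constant $M_0$ such that the following holds for each of $\mathcal I_{att}$ and $\mathcal I_{avg}$. Given a configuration of integer scale $M\ge M_0$ and an integer $Z\ge M^{23}$, one can construct in time $Z^{O(1)}$ a graph $G^*$ with $n\in[Z,Z^2]$ nodes, together with their features and the set of frozen nodes. The lines and points are among the unfrozen nodes, and no incidence is an edge of $G^*$. Moreover:*

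1. *For a set $I$ of incidences, $F(G^*+I)<0$ if $I$ is perfect, and $F(G^*+I)>0$ otherwise.*
2. *If no perfect set exists, then $F>0$ on every graph that agrees with $G^*$ in the frozen rows.*

*The values are bounded by an absolute constant, and $|F|\ge n^{-O(1)}$ in all these cases.*

### 4.2 Reading incidences through the normalization

All constants in $O(\cdot)$ in the rest of this section are absolute, and $M$ is sufficiently large. Set

$$\gamma=M^{-4},\qquad \epsilon=M^{-9},\qquad\text{so that}\qquad Z\epsilon^2\ge M^5 .$$

For $E\subseteq\mathcal L\times\mathcal P$, let $t_v$ be the degree of $v$ in $E$. Let $E_0=\{(\ell,p):\Delta(\ell,p)<0\}$, with degrees $t^0_v$. Let $r_\ell$ be the number of points on $\ell$. The function we want the network to compute is

$$\Psi(E):=Z\epsilon^2\!\!\sum_{(\ell,p)\in E\oplus E_0}\!\!|\Delta(\ell,p)|+\sum_\ell(t_\ell-t^0_\ell)(t^0_\ell+r_\ell-t_\ell)+\sum_p(t_p-t^0_p-1)^2. \tag{3}$$

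Suppose $E=E_0\cup I$ for a set $I$ of incidences. Then the first sum vanishes and all other terms are nonnegative integers. They all vanish exactly when $I$ is perfect. For any other $E$, the set $E\oplus E_0$ contains a non-incident pair. Each line term is at least $-M^2$, so $\Psi(E)\ge M^4-M^3\ge1$. Hence

$$\Psi(E)=0\ \text{ if }E=E_0\cup I\text{ with }I\text{ perfect},\qquad \Psi(E)\ge1\ \text{ otherwise}. \tag{4}$$

Put $\lambda_\ell=2t^0_\ell+r_\ell$ and $\lambda_p=2t^0_p+2$, both in $[0,4M]$. Expanding (3) gives

$$\Psi(E)-\Psi(\emptyset)=Z\epsilon^2\sum_{(\ell,p)\in E}\Delta(\ell,p)+\sum_\ell(\lambda_\ell t_\ell-t_\ell^2)-\sum_p(\lambda_pt_p-t_p^2). \tag{5}$$

Now let $B$ be a *background graph* whose nodes include $\mathcal L\cup\mathcal P$, with no edge between $\mathcal L$ and $\mathcal P$. For $v\in\mathcal L\cup\mathcal P$, write

$$D_v=1+\deg_Bv,\qquad \bar m_v=m_v(B),\qquad g_v(u)=w_v(\pi_u-\bar m_v)/D_v .$$

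Also set

$$b_\ell=1+\epsilon^2c_\ell+\lambda_\ell/Z,\qquad b_p=1+\epsilon x_p+\epsilon^2y_p+\lambda_p/Z .$$

We will construct backgrounds with two properties.

**Calibration.** For all lines $\ell$, points $p$ and $v\in\mathcal L\cup\mathcal P$,

$$D_v=Z(1+O(\gamma)),\quad g_\ell(p)=b_\ell+(1+\epsilon s_\ell)\epsilon x_p+O(\gamma/Z),\quad g_p(\ell)=-b_p+O(\gamma/Z). \tag{6}$$

**Rigidity.** The minimum of $\Phi$ over all graphs that agree with $B$ in the frozen rows is attained at $B+E$ for some $E\subseteq\mathcal L\times\mathcal P$.

These properties imply Proposition 5, as follows. Adding $E$ to $B$ changes only the means in $\mathcal L\cup\mathcal P$. With $u$ ranging over the neighbors of $v$ in $E$, we have exactly

$$w_v\big(m_v(B+E)-\bar m_v\big)=\sum_ug_v(u)-\frac{t_v}{D_v+t_v}\sum_ug_v(u). \tag{7}$$

By (6), each pair $(\ell,p)\in E$ contributes to the first sums in (7) a total of

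$$g_\ell(p)+g_p(\ell)=\epsilon^2\Delta(\ell,p)+(\lambda_\ell-\lambda_p+O(\gamma))/Z .$$

Moreover, $g_\ell(p)=1+O(\gamma)$, $g_p(\ell)=-1+O(\gamma)$ and $Z/(D_v+t_v)=1+O(\gamma)$. So $Z$ times the last term of (7), including its sign, is $-t_\ell^2+O(M^2\gamma)$ at a line and $t_p^2+O(M^2\gamma)$ at a point. There are at most $M^2$ pairs and $2M$ such nodes, and $M^3\gamma=1/M$. Comparing with (5) yields

$$Z\big(\Phi(B+E)-\Phi(B)\big)=\Psi(E)-\Psi(\emptyset)+O(1/M). \tag{8}$$

For large $M$ the error is at most $1/4$.

It remains to place the decision boundary. Let $w=\sum_iw_i$, which will lie between $1$ and $Z^{O(1)}$. Choose a rational $\theta$ of $O(\log Z)$ bits such that $Zw\theta$ is within $1/8$ of $Z\Phi(B)-\Psi(\emptyset)+\frac12$. Subtract $\theta$ from every value. This lowers $F$ by $\theta$ on every graph, and afterwards

$$\big|\,Zw\,F(B+E)-\Psi(E)+\tfrac12\,\big|\le\tfrac38\qquad\text{for all }E. \tag{9}$$

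Take $G^*=B+E_0$. Claim 1 follows from (4) and (9), and claim 2 then follows from rigidity. In each case $|F|\ge1/(8Zw)$. The values before the shift will lie in $[-1,2]$, and (9) at $E=E_0$ then shows that $\theta=O(1)$.

The next two subsections construct the backgrounds, with values given before the shift. In both,

$$\pi_p=1+\epsilon x_p .$$

### 4.3 A background for average pooling

Give every node weight $Z$ and every line value $-1$. In $B$, the lines form a clique. Each $v\in\mathcal L\cup\mathcal P$ also gets its own frozen leaves, as many as are needed for

$$D_p=Z,\qquad D_\ell=\lceil Z/(1+\epsilon s_\ell)\rceil .$$

There are no other edges, and $Z\le n\le2MZ$. The leaves of $v$ share one value, chosen so that

$$\bar m_p=b_p-1,\qquad \bar m_\ell=1-b_\ell D_\ell/Z .$$

Then $g_p(\ell)=-b_p$ and $g_\ell(p)=b_\ell+(Z/D_\ell)\epsilon x_p$. Since $Z/D_\ell=1+\epsilon s_\ell+O(1/Z)$, this gives (6).

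For rigidity, note that all $\bar m_v$ are $O(\gamma)$, and hence so are the leaf values. In any graph that keeps the frozen rows, the means of the leaves are fixed, and every line and point has mean $O(\gamma)$. Adding an edge between two lines therefore lowers both of their means. So does deleting an edge between two points. Thus every minimizer has the form $B+E$.

### 4.4 A background for attention pooling

Here no node is frozen, so the attacker must choose to build the background. We add two kinds of nodes. *Ballast* nodes have the lowest value, so all other nodes want them as neighbors. *Anchors* have such a large weight that they receive exactly the neighbors they prefer.

Define

$$m^*_\ell=1-\frac{b_\ell}{1+\epsilon s_\ell},\qquad k^*_\ell=\frac{Zm^*_\ell}{\gamma-m^*_\ell},\qquad k_\ell=\lceil k^*_\ell\rceil .$$

Since $1\le s_\ell\le M$, we have

$$\epsilon/2\le m^*_\ell\le2\epsilon M,\qquad Z\epsilon/(2\gamma)\le k_\ell=O(\gamma Z). \tag{10}$$

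Number the lines $1,\dots,q$ so that $k_1\ge\dots\ge k_q$, and put $k_{q+1}=0$. Let $\eta=Z^{-3}$ and $\tau_\ell=\gamma/Z+(2\ell+1)\eta$. The nodes are:

| Node | Copies | Value | Weight |
|---|---|---|---|
| ballast | $Z-1$ | $0$ | $0$ |
| line $\ell$ | 1 | $\gamma/Z+2\ell\eta$ | $(1+\epsilon s_\ell)(Z-1+q+k_\ell)$ |
| point $p$ | 1 | $1+\epsilon x_p$ | $Z^2b_p/(\pi_p-\gamma)$ |
| anchor of level $\ell$ | $k_\ell-k_{\ell+1}$ | $Z\tau_\ell+\ell^2\eta$ | $Z^8$ |

We have $Z\le n\le2Z$, all values lie in $[0,2]$, and the non-anchors have total weight at most $Z^3$. Every anchor value lies between $\gamma$ and $\gamma+O(M/Z^2)$.

In $B$, every ballast node is joined to every non-ballast node, the lines form a clique, and each anchor of level $\ell$ is joined to lines $1,\dots,\ell$.

**Calibration.** Line $\ell$ is adjacent to $k_\ell$ anchors. Thus $D_\ell=Z-1+q+k_\ell$ and $D_p=Z$, as (6) requires. The values of $\ell$ and its neighbors sum to $\gamma k_\ell+O(M/Z)$. Using $\gamma k^*_\ell=m^*_\ell(Z+k^*_\ell)$ and (10),

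$$D_\ell(\bar m_\ell-m^*_\ell)=(\gamma-m^*_\ell)(k_\ell-k^*_\ell)-m^*_\ell(q-1)+O(M/Z)=O(\gamma).$$

Therefore

$$g_\ell(p)=(1+\epsilon s_\ell)(1+\epsilon x_p-m^*_\ell)+O(\gamma/Z)=b_\ell+(1+\epsilon s_\ell)\epsilon x_p+O(\gamma/Z).$$

For a point, $\bar m_p=\pi_p/Z$, so

$$g_p(\ell)=b_p\,\frac{Z\pi_\ell-\pi_p}{\pi_p-\gamma}=-b_p+O(M/Z^2).$$

This proves (6).

**Rigidity.** Let $G$ minimize $\Phi$ over all undirected graphs.

*Step 1: each anchor has the same neighbors as in $B$.* Let $u$ be an anchor of level $\ell$, with neighbor set $T^*$ in $B$. The set $T^*$ consists of exactly the nodes of value below $\tau_\ell$, and every value differs from $\tau_\ell$ by at least $\eta$. Since $\sum_{j=1}^{\ell}(\tau_\ell-\pi_j)=\ell^2\eta$, we have $m_u(B)=\tau_\ell$. So if $u$ has neighbor set $T$ in $G$, then

$$(1+|T|)\big(m_u(G)-\tau_\ell\big)=\sum_{j\in T\oplus T^*}|\pi_j-\tau_\ell| .$$

Thus $m_u(G)\ge\tau_\ell$, with an excess of at least $\eta/n$ if $T\ne T^*$. Suppose $T\ne T^*$ for some anchor, and reset all pairs that contain an anchor to their state in $B$. The anchor terms of $\Phi$ fall by at least $Z^8\eta/n\ge Z^4/2$, while the other terms rise by at most $2Z^3$. This contradicts minimality.

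*Step 2: each line and point is adjacent to all ballast.* Its mean is positive, so a new neighbor of value zero lowers it. The ballast node has weight zero and contributes nothing to $\Phi$.

*Step 3: no two points are adjacent.* By Steps 1 and 2, each point has mean at most $4M/Z$. This is below the value of every point, so deleting an edge between two points lowers both means.

*Step 4: the lines form a clique.* By Step 1 and (10), each line has mean at least $\gamma k_\ell/n\ge\epsilon/4$. This exceeds the value of every line, so adding an edge between two lines lowers both means.

Hence $G$ equals some $B+E$, apart from edges between ballast nodes, which do not affect $\Phi$. This completes the proof of Proposition 5. ∎

## 5 A Three-Node Example

For the certificates of [2], failure on an immune input needs no complexity assumption. Their dual bound is

$$\max_\Lambda\min_{A\in\mathcal A^{1+2}}\big\{F(A)+\operatorname{tr}(\Lambda^\top(A-A^\top))\big\}.$$

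Their strongest envelope bound takes the convex envelope of $F$ on $\mathcal A^{1+2}$ and minimizes it over $\operatorname{co}\mathcal A^{1+2+3}$.

Take $\pi=(-34,-4,56)$, weights $(3,2,2)$, and the empty input graph. The input is immune, as all eight graphs have positive margin:

| Edges | none | 12 | 13 | 23 | 12, 13 | 12, 23 | 13, 23 | all |
|---|---|---|---|---|---|---|---|---|
| $7F$ | 2 | 17 | 47 | 2 | 2 | 7 | 97 | 42 |

Let $\delta_l=2$ and $\delta_g=1$. The four directed graphs

$$\{1\to2,\ 1\to3\},\qquad\{2\to1,\ 2\to3\},\qquad\{3\to1\},\qquad\{3\to2\}$$

belong to $\mathcal A^{1+2}$ and have $7F=122,\ 22,\ -88,\ -58$. Their average margin is $-1/14$.

Their average adjacency matrix has all off-diagonal entries equal to $1/4$. It is symmetric, so the multiplier term averages to zero for every $\Lambda$. It is also the average of the empty graph and the three single edges, so it lies in $\operatorname{co}\mathcal A^{1+2+3}$. Both bounds are therefore at most $-1/14$, and neither certifies one flip.

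**Conclusion** Under ETH, we located the budgets at which one-layer GCNs stop being certifiable against undirected attacks in polynomial time. Beyond them, every efficient certificate fails on some immune inputs, even with linear activation. These are worst-case results at inverse-polynomial margins, and they are compatible with the small gaps observed in [2]. Two questions remain open: whether the lower bounds hold for average pooling without frozen nodes, and whether the factor $\log\delta_g$ in Theorem 2(c) can be removed.

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

We may assume $\delta_l\le n$ and $\delta_g\le n^2$. Let $\delta_i\in\{0,\delta_l\}$ be the budget of node $i$. Part (c) is enumeration.

**Part (a).** We first minimize a linear function over $\mathcal A^{1+2+3}$ for arbitrary budgets. Such a function assigns a cost to flipping each pair. Fix $k\le\delta_g$ with $2k\le\sum_i\delta_i$. To the complete graph on $[n]$, add a node $z$, joined to each $i$ by $\delta_i$ parallel edges of cost zero. Prescribe degree $\delta_i$ at each $i$ and degree $\sum_i\delta_i-2k$ at $z$.

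The subgraphs with these degrees restrict on $[n]$ to exactly the admissible sets of $k$ flips. A minimum-cost subgraph with prescribed degrees can be found in polynomial time [14], and we try every $k$.

If $\delta_l=1$, distinct flips affect distinct terms $f_i$. The change in $F$ is then the sum of the changes caused by the individual flips, so the algorithm above applies.

**Part (b).** Let $\varphi_i(T)$ be the change in $f_i$ when the pairs $\{i,j\}$ with $j\in T$ are flipped. Set $\varphi_i(T)=\infty$ if $|T|>\delta_i$. An admissible attack consists of node-disjoint paths and cycles on at most $2\delta_g$ nodes.

By [15], in time $2^{O(\delta_g)}n^{O(1)}$ we can list colorings $[n]\to[2\delta_g]$ such that every set of at most $2\delta_g$ nodes receives distinct colors under one of them. It suffices to find, for each coloring, the best attack whose nodes have distinct colors.

For a color set $C$, consider the paths that use each color of $C$ once, begin with $u_1,u_2$, and end with $v_1,v_2$. Store the least sum of $\varphi$ over the interior nodes of such a path. A two-node path has value zero, and appending a node $v_3$ of a new color adds $\varphi_{v_2}(\{v_1,v_3\})$. This fills the table in $O(4^{\delta_g}n^5)$ steps.

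Adding the terms of the two end nodes gives the best path on $C$, which uses $|C|-1$ flips. If $|C|\ge3$, doing so with the closing edge gives the best cycle, which uses $|C|$ flips. A second dynamic program, indexed by the colors and the number of flips used, combines components with disjoint color sets in time $9^{\delta_g}n^{O(1)}$. ∎

### A.2 Proof of Lemma 4

**An exact cover problem.** Create an element $e$ for each edge of $H$, and an element $(v,a,e)$ for each $v\in e$ and $a\in\Sigma_v$. Create the $N$ sets

$$S_{v,a}=\{(v,a,e):e\ni v\}\quad(a\in\Sigma_v),$$

$$S_{e,a,b}=\{e,\ (u,a,e),\ (v,b,e)\}\quad(e=uv,\ (a,b)\in R_e).$$

Each set has one to three elements, and each element lies in some set. The family $\mathcal C_0$ of all $S_{v,a}$ covers each element $(v,a,e)$ once and covers no element $e$.

Given a satisfying assignment $(a_v)$, remove every $S_{v,a_v}$ from $\mathcal C_0$ and insert every $S_{uv,a_u,a_v}$. This gives an exact cover and changes at most $h+3h/2$ sets.

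Conversely, in an exact cover each element $e$ lies in one chosen set $S_{e,a,b}$, which proposes an assignment to the endpoints of $e$. If it proposes $a$ for $u$, then $S_{u,a}$ is not chosen. For every other edge $e'\ni u$, the element $(u,a,e')$ must then be covered by the set chosen for $e'$. So $e'$ also proposes $a$ for $u$. The proposals therefore agree and form a satisfying assignment.

**The configuration.** Use a point for each element $z$ and a point for each pair $(S,z)$ with $z\in S$. There are at most $6N$ points. Place the element points on the row $y=0$, and the points of the $j$-th set on the row $y=j$.

Choose distinct abscissas in $[36N^2]$, one at a time, so that three points are collinear only if they share a row. This is possible because each earlier point and each pair of earlier points excludes at most one position, and these number fewer than $36N^2$.

For each set $S$, let $\ell_S$ be its row. For each $z\in S$, let $\ell_{S,z}$ be the line through $(S,z)$ and $z$. There are at most $4N$ lines. The line $\ell_S$ contains exactly the points $(S,z)$ with $z\in S$, and $\ell_{S,z}$ contains only its two defining points.

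All slopes lie in $[-N,N]$. The slope and intercept of each line have a common denominator at most $36N^2$, so nonzero offsets have absolute value at least $1/(36N^2)$. The shear $(x,y)\mapsto(x,y+(N+1)x)$ preserves offsets and intercepts, and moves the slopes into $[1,2N+1]$. The result has scale $100N^3$.

**Perfect sets.** For a family $\mathcal C$, let $I(\mathcal C)$ consist of all incidences of the lines $\ell_{S,z}$ with $S\in\mathcal C$ and of the lines $\ell_S$ with $S\notin\mathcal C$. Each point $(S,z)$ has degree one in $I(\mathcal C)$. The degree of a point $z$ is the number of sets of $\mathcal C$ containing it. So $I(\mathcal C)$ is perfect exactly when $\mathcal C$ is an exact cover.

Conversely, the point $(S,z)$ lies only on $\ell_S$ and $\ell_{S,z}$. A perfect set therefore uses $\ell_{S,z}$ exactly when it does not use $\ell_S$, and so it has the form $I(\mathcal C)$.

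**The starting sets.** Let $I_2$ consist of one incidence of each $\ell_S$, and let $I_3=I(\mathcal C_0)$. Neither is perfect, since neither meets the points $e$. Let $I=I(\mathcal C)$ for the exact cover built above from a satisfying assignment.

Every point has degree at most one in each of $I$, $I_2$ and $I_3$. Hence it has degree at most two in both symmetric differences. The same bound holds for $\ell_{S,z}$, which has only two points. The line $\ell_S$ has at most three points. Its degree in $I\oplus I_2$ is $1$ or $|S|-1\le2$, since $I$ uses none or all of its incidences.

Finally, each set $S$ accounts for at most nine incidences. Therefore $|I\oplus I_2|\le9N$ and $|I\oplus I_3|\le9\cdot\frac52h\le23h$. ∎

### A.3 Proof of Theorem 2 and Corollary 3

Apply Lemma 4 to a constraint system, and then Proposition 5 with $M=\max\{M_0,100N^3\}$. Take $G^*+I_2$ or $G^*+I_3$ as the input graph. Both have positive margin.

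If the system is unsatisfiable, both inputs are immune. If it is satisfiable, the graph $G^*+I$ has negative margin. It is reachable from the first input within budgets $(2,9N)$, and from the second within budgets $(3,23h)$. So a certificate for either pair of budgets that accepts all immune inputs decides satisfiability.

For (a) and (b), start from a 3-CNF formula with $\nu$ clauses. Create a vertex for each clause, whose domain is its set of satisfying assignments. Create a Boolean vertex for each occurrence of a variable, joined to its clause by a consistency relation. Join the occurrences of each variable in a path of equality relations. All degrees are 1, 2 or 3, and $N=O(\nu)$.

**Part (a).** Take $Z=\max\{M^{23},(9N)^{\lceil1/\kappa\rceil}\}$. Then $n^\kappa\ge9N$ and the reduction takes polynomial time. The certificate would therefore solve 3-SAT in polynomial time.

**Part (b).** Fix a rational $\xi>0$ and take $Z=2^{\lceil\xi\nu\rceil}$. For large $\nu$ we have $Z\ge M^{23}$. Since $\log_2n\ge\xi\nu$ and $\delta_g=\omega(\log n)$, we also have $\delta_g\ge9N$ for large $\nu$. The reduction and the certificate together take time $2^{O(\xi\nu)}$, where the constant in the exponent is independent of $\xi$. A small $\xi$ contradicts (E1).

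**Part (c).** Let $h=\lfloor\delta_g/23\rfloor$ and take $H$ from (E2). A colored graph with $\nu$ vertices defines a constraint system on $H$: the domains are the color classes, and the relations are given by adjacency. If a domain or relation is empty, the answer is no. Otherwise we discard the isolated vertices of $H$.

We have $N=O(\nu^2)$. With $Z=M^{23}$, both $n$ and the time of the reduction are $O(\nu^{K})$ for an absolute constant $K$. The certificate would solve the problem in time

$$O\big(\nu^{K}+\nu^{K\beta'\delta_g/\log\delta_g}\big).$$

For $\beta'=\beta/(50K)$ and large $\delta_g$, this contradicts (E2).

Now suppose $\delta_g\to\infty$. For large $n$, a certificate for $(3,\delta_g)$ is also a certificate for any given constant global budget. Small inputs can be handled by enumeration. A polynomial-time certificate accepting all immune inputs would thus serve every constant budget with the same exponent, contradicting the bound just proved.

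**Corollary 3.** Suppose no such $C$ exists. Then for every constant $\delta_g$, the algorithm returns more than $\delta_g$ on all sufficiently large immune inputs. Accept when it returns more than $\delta_g$, and handle small inputs by enumeration. This is a certificate for $(3,\delta_g)$ that accepts all immune inputs, and the exponent of its running time is independent of $\delta_g$. This contradicts (c). ∎
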